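\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{center}
{\Large \textbf{An elementary proof of the error formula for neural networks
with two fixed weights}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} \textit{Ismailov's formula for the error of approximation
by single hidden layer networks with two fixed weights is derived from one
explicit recursion, with no use of duality or measures and without assuming
that a best approximation exists.}

\bigskip\bigskip

\centerline{\textbf{1. INTRODUCTION}}

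\bigskip

The output of a \textit{single hidden layer neural network} at a point
$\bx\in\R^{d}$ is a sum
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma(\bw^{i}\cdot\bx-\theta_{i}), \tag{1.1}
\end{equation*}
built from an \textit{activation function} $\sigma\in C(\R)$,
\textit{weights} $\bw^{i}\in\R^{d}$ and real numbers $c_{i},\theta_{i}$. If
all the parameters are free and $\sigma$ is not a polynomial, such sums
approximate every continuous function uniformly on compact sets \cite{LLPS}.
If only two weights $\ba$ and $\bb$ are allowed, a positive error usually
remains, and one would like to know its value.

Ismailov \cite[Theorem 2.1]{Is22} found this value under two hypotheses. It
is the supremum of the alternating means of the approximated function over
closed paths. Formulas of this kind go back to Diliberto and Straus \cite{DS},
who studied the sums $g(x)+h(y)$ on a rectangle; their later history can be
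found in \cite{K}.

The substance of the formula is the upper bound for the error, which requires
producing long paths. In \cite{Is22} they come from the equioscillation
theorem of \cite{Is17}. That theorem is proved by taking Singer's annihilating
measure, which rests on the Hahn--Banach and Riesz theorems, and passing back
and forth between the supports of its positive and negative parts. Closed and
infinite paths are then treated separately. The later extension to sums of two
algebras \cite{AI24} takes the same route. Two other sources of long paths are
known. Marshall and O'Farrell \cite{MO} expressed the error through infinite
paths. They need no best approximation, but rely on a deeper study of
annihilating measures. The levelling algorithm of \cite{DS} yields nearly
extremal paths by an induction on error terms, but it requires maxima and
minima over level sets to vary continuously (see \cite{AI16}). This fails for
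general compact sets.

In this note we obtain the paths, on an arbitrary compact set, from the single
recursion (2.3) below. The only tools are that a continuous function on a
compact set attains its maximum and that a sequence in such a set has a
convergent subsequence. The argument also shows that one of the two hypotheses
of \cite{Is22}, the existence of a best approximation, can be omitted.

The ingredients have well-known relatives. Recursions by successive maxima
belong to Bellman's dynamic programming, and von Golitschek used them for
approximation by $g(x)+h(y)$ on product sets (see \cite{LC}). The penalty term
in (2.3) is the Pasch--Hausdorff Lipschitz regularization. Averaging over the
steps of a recursion is a standard device in ergodic optimization (see
\cite{B}). The final step, closing a long path with relatively few points, is
that of \cite{DS} and \cite{Is22}. Our contribution is the short proof of
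Lemma 2.1 which combines the first three ideas.

\bigskip\bigskip

\centerline{\textbf{2. THE MAIN RESULT}}

\bigskip

Fix nonzero vectors $\ba,\bb\in\R^{d}$, possibly equal, and a nonempty compact
set $Q\subset\R^{d}$. The norm is that of $C(Q)$. Let $\cN(\sigma)$ consist of
all sums (1.1) whose weights lie in $\{\ba,\bb\}$. It is contained in the
linear space
\begin{equation*}
\cR=\{g(\ba\cdot\bx)+h(\bb\cdot\bx):\ g,h\in C(\R)\}.
\end{equation*}
For $f\in C(Q)$ put
\begin{equation*}
E(f,\cN(\sigma))=\inf_{\Lambda\in\cN(\sigma)}\|f-\Lambda\|,
\qquad E(f)=\inf_{v\in\cR}\|f-v\|.
\end{equation*}

\bigskip

\textbf{Definition 2.1} (see \cite{Is22}). \textit{A path is a finite or
infinite sequence $(\bp_{1},\bp_{2},\dots)$ in $Q$ whose differences
$\bp_{k+1}-\bp_{k}$ are nonzero and orthogonal alternately to $\ba$ and to
$\bb$, starting with either vector. A path $(\bp_{1},\dots,\bp_{n})$ is closed
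if its length $n$ is even and $(\bp_{1},\dots,\bp_{n},\bp_{1})$ is again a
path. A subpath is a nonempty finite block of consecutive points of a path.}

\bigskip

For a closed path $p=(\bp_{1},\dots,\bp_{n})$ set
\begin{equation*}
G_{p}(f)=\frac{1}{n}\sum_{k=1}^{n}(-1)^{k+1}f(\bp_{k}).
\end{equation*}
Then $|G_{p}(f)|\leq\|f\|$. Moreover, $G_{p}$ vanishes on $\cR$, because the
values of $g(\ba\cdot\bx)$ cancel in pairs, and so do those of
$h(\bb\cdot\bx)$.

\bigskip

\textbf{Definition 2.2} (see \cite{Sch}). \textit{A function $\sigma\in C(\R)$
is not mean periodic if every function in $C(\R)$ can be approximated,
uniformly on any compact interval, by linear combinations of the shifts
$\sigma(t-\theta)$, $\theta\in\R$.}

\bigskip

\textbf{Definition 2.3.} \textit{A path of length $m$ is
$\varepsilon$-closable if it becomes a closed path after appending $j$ points
of $Q$, where $0\leq j\leq\varepsilon m$.}

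\bigskip

The two hypotheses of \cite[Theorem 2.1]{Is22} are the following.

1) The infimum $E(f)$ is attained.

2) For some $N$, each path of length $n>N$, or a subpath of it, can be closed
with at most $N$ additional points of $Q$.

The proof in \cite{Is22} takes the subpath in 2) to be the whole path. Some
such understanding is necessary: if subpaths of bounded length were enough in
2), the formula would be false (see the Example below). We therefore read 2)
as saying that the length $m$ of the subpath tends to infinity with $n$. This
subpath is $\varepsilon$-closable as soon as $m\geq N/\varepsilon$. Thus 2)
alone implies the hypothesis of our Theorem 2.1.

We begin with a lemma valid for every $Q$. It is a finite counterpart of the
upper bound in \cite{MO}. Write $\bw_{k}=\ba$ for odd $k$ and $\bw_{k}=\bb$
for even $k$.

\bigskip

\textbf{Lemma 2.1.} \textit{For any $u\in C(Q)$ and any even $n\geq2$ there
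are points $\bp_{1},\dots,\bp_{n}\in Q$, not necessarily distinct, such that}
\begin{equation*}
\bw_{k}\cdot\bp_{k}=\bw_{k}\cdot\bp_{k+1},\qquad 1\leq k<n, \tag{2.1}
\end{equation*}
\textit{and}
\begin{equation*}
\sum_{k=1}^{n}(-1)^{k+1}u(\bp_{k})\geq nE(u). \tag{2.2}
\end{equation*}

\begin{proof}
Fix $L>0$. Put $r_{0}=0$ and, for $k=1,\dots,n$,
\begin{equation*}
r_{k}(\bx)=\max_{\by\in Q}\Big\{r_{k-1}(\by)+(-1)^{k+1}u(\by)
-L\,|\bw_{k}\cdot\bx-\bw_{k}\cdot\by|\Big\}. \tag{2.3}
\end{equation*}
A maximum of $L$-Lipschitz functions of the variable $\bw_{k}\cdot\bx$ is
again such a function. Hence, by induction, the maxima exist and
$r_{k}\in\cR$. The choice $\by=\bx$ shows that
\begin{equation*}
s_{k}:=r_{k}-r_{k-1}+(-1)^{k}u\geq0\quad\text{on }Q.
\end{equation*}
The alternating sum $\sum_{k=1}^{n}(-1)^{k}s_{k}$ differs from $nu$ by an
element of $\cR$. The plain sum $\sum_{k=1}^{n}s_{k}$ equals $r_{n}$, since
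$n$ is even. Therefore
\begin{equation*}
nE(u)\leq\Big\|\sum_{k=1}^{n}(-1)^{k}s_{k}\Big\|
\leq\max_{Q}\sum_{k=1}^{n}s_{k}=\max_{Q}r_{n}. \tag{2.4}
\end{equation*}
Let $\bp_{n+1}\in Q$ maximize $r_{n}$. For $k=n,\dots,1$ in turn, let
$\bp_{k}$ be a point $\by$ giving the maximum in (2.3) for $\bx=\bp_{k+1}$.
Then (2.4) becomes
\begin{equation*}
nE(u)\leq\sum_{k=1}^{n}(-1)^{k+1}u(\bp_{k})
-L\sum_{k=1}^{n}|\bw_{k}\cdot\bp_{k+1}-\bw_{k}\cdot\bp_{k}|.
\end{equation*}
So the first sum is at least $nE(u)$, and the second sum is at most
$n\|u\|/L$. Let $L\to\infty$ along a sequence for which
$(\bp_{1},\dots,\bp_{n})$ converges in the compact set $Q^{n}$. The limit
satisfies (2.1) and (2.2).
\end{proof}

We can now prove the formula.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $Q\subset\R^{d}$ be a compact set such that,
for each $\varepsilon>0$, all sufficiently long paths have an
$\varepsilon$-closable subpath; this is so, in particular, under condition 2).
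If $\sigma\in C(\R)$ is not mean periodic, then for every $f\in C(Q)$}
\begin{equation*}
E(f,\cN(\sigma))=\sup_{p\subset Q}|G_{p}(f)|. \tag{2.5}
\end{equation*}
\textit{Here $p$ runs over the closed paths, and an empty supremum is $0$.}

\begin{proof}
Write $E=E(f)$. Apply Definition 2.2 to $g$ and $h$ on an interval containing
$\ba\cdot Q$ and $\bb\cdot Q$. It shows that $\cN(\sigma)$ is dense in $\cR$,
so the left side of (2.5) equals $E$. The right side is at most $E$, since
$|G_{p}(f)|=|G_{p}(f-v)|\leq\|f-v\|$ for all $v\in\cR$.

For the opposite inequality we may assume $E>0$. Let $0<\varepsilon<E$, and
take an even $n$ so large that all paths of length $n$ have an
$\varepsilon$-closable subpath. Choose $v\in\cR$ such that $u=f-v$ satisfies
$\|u\|\leq E+\varepsilon/n$. Since $E(u)=E$, Lemma 2.1 gives points for which
the $n$ terms in (2.2) add up to at least $nE$. No term exceeds $\|u\|$, so
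for every $k$
\begin{equation*}
(-1)^{k+1}u(\bp_{k})\geq nE-(n-1)\|u\|\geq E-\varepsilon>0.
\end{equation*}
In particular $\bp_{k}\neq\bp_{k+1}$, and by (2.1) the points form a path.
Some subpath of it, of length $m$, extends to a closed path $l$ by
$j\leq\varepsilon m$ further points. On the subpath, $u$ alternates in sign
and $|u|\geq E-\varepsilon$. At the added points, $|u|\leq E+\varepsilon$.
Hence
\begin{equation*}
|G_{l}(f)|=|G_{l}(u)|\geq\frac{m(E-\varepsilon)-j(E+\varepsilon)}{m+j}
\geq(1-2\varepsilon)E-\varepsilon. \tag{2.6}
\end{equation*}
Letting $\varepsilon\to0$ gives (2.5).
\end{proof}

This completes the proof of \cite[Theorem 2.1]{Is22}. If one keeps condition
1), the same argument needs closable subpaths only inside infinite paths, with
no uniformity in their lengths. That is the only place where condition 2) is
used in \cite{Is22}, so we record this reading of it as well.

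\bigskip

\textbf{Corollary 2.1.} \textit{Let $f\in C(Q)$ have a best approximation
$v_{0}\in\cR$, and let $\sigma\in C(\R)$ not be mean periodic. If every
infinite path in $Q$ has an $\varepsilon$-closable subpath for each
$\varepsilon>0$, then (2.5) holds.}

\begin{proof}
The first paragraph of the preceding proof is unchanged, and we may assume
$E=E(f)>0$. For $u=f-v_{0}$ we have $\|u\|=E(u)=E$, so (2.2) forces
$(-1)^{k+1}u(\bp_{k})=E$ for all $k\leq n$. Let $n\to\infty$ and pass to a
diagonal subsequence along which each $\bp_{k}$ converges. The limits satisfy
these equalities and (2.1) for all $k$, and hence form an infinite path.
Estimate (2.6) applies to its $\varepsilon$-closable subpaths, and we let
$\varepsilon\to0$.
\end{proof}

Finally, we justify the claim that condition 2) cannot be read as allowing
subpaths of bounded length.

\bigskip

\textbf{Example.} Let $\alpha\in(0,1)$ be irrational, $\ba=(1,0,0)$,
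$\bb=(0,1,0)$ and
\begin{equation*}
Q=\big\{\bx\in[0,1]^{3}:\ x_{2}-x_{1}\in\{0,\alpha,\alpha-1\}\big\}.
\end{equation*}
Any two-point path $(\bp_{1},\bp_{2})$ extends to a closed path
$(\bp_{1},\bp_{2},\bq_{2},\bq_{1})$, where $\bq_{1},\bq_{2}$ are obtained from
$\bp_{1},\bp_{2}$ by giving the third coordinates two distinct new values.
Thus every path of length greater than $2$ has a subpath which can be closed
with two points.

Let $f=0$ where $x_{1}=x_{2}$, and $f=1$ on the rest of $Q$. This function is
continuous, and $x_{2}-x_{1}-\alpha f(\bx)$ is an integer at every point of
$Q$. Over a closed path, the alternating sum of $x_{2}-x_{1}$ vanishes. So the
alternating sum of $f$ is an integer whose product with $\alpha$ is also an
integer. Consequently $G_{p}(f)=0$ for every closed path $p$.

Now let $t_{k}$ be the fractional part of $k\alpha$. For any
$v=g(x_{1})+h(x_{2})\in\cR$,
\begin{equation*}
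2n\|f-v\|\geq\sum_{k=0}^{n-1}
\big[(f-v)(t_{k},t_{k+1},0)-(f-v)(t_{k},t_{k},0)\big]=n-h(t_{n})+h(t_{0}).
\end{equation*}
Dividing by $2n$ and letting $n\to\infty$, we get $\|f-v\|\geq1/2$. Hence the
constant $1/2$ is a best approximation, and condition 1) holds. Nevertheless,
the left side of (2.5) is at least $1/2$ and the right side is $0$.

\bigskip

\textbf{Remark.} The penalty in (2.3) is what allows $Q$ to be arbitrary. A
maximum over the section $\{\by\in Q:\bw_{k}\cdot\by=\bw_{k}\cdot\bx\}$ may be
discontinuous in $\bx$, and then it does not belong to $\cR$. This difficulty
was the reason for the convexity assumptions in earlier equioscillation
theorems, and it was overcome in \cite{Is17} by means of measures. In (2.3)
the functions $r_{k}$ are continuous for every finite $L$, and only the points
$\bp_{k}$ have to pass to the limit.

\bigskip

\end{document}
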